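# Sharp limits on robust VaR and CVaR optimization from analysts' estimates of means and covariances

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust VaR and CVaR model of Lotfi and Zenios is built from the means and covariance matrices reported by $K$ analysts. It charges at least $\sqrt{\alpha/(1-\alpha)}$ standard deviations for ambiguity. We determine how far any model based on the same reports can lower this charge, when the analysts use independent samples of $S$ scenarios from one distribution and $S\to\infty$. Suppose that returns have a bounded density and finite moments of all orders, and that $S^{r-2}\ll K=O(S^{r-1})$. Then the least conservative valid model is the worst case over the distributions that share the first $2r$ moments of the returns (for VaR, up to an arbitrarily small increase of $\alpha$). For normal returns and $\alpha=0.95$, the optimal charge is 4.359 for bounded $K$, 2.466 for $1\ll K=O(S)$, and 2.298 for $S\ll K=O(S^2)$. A second order cone program attains the middle value. We also treat superpolynomial $K$ with $\log K=S^{o(1)}$, for a fixed portfolio in a normal market with known mean and covariance. There the unavoidable overestimate has order $\sqrt{\log S/\log K}$ for VaR and $\log S/\log K$ for CVaR, and we find both constants.

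**Keywords** Risk management · Data ambiguity · Portfolio optimization · Moment problems · Lower bounds.

## 1 Introduction

Since the work of Markowitz, views about asset returns have been expressed as a vector of means and a covariance matrix. Risk measurement has meanwhile moved to value-at-risk (VaR) and conditional value-at-risk (CVaR), which two moments do not determine. Robust optimization reconciles the two practices by guarding against every distribution with the given moments. This protection is expensive. At the 95% level it costs 4.359 standard deviations, whereas normal returns require 1.645 for VaR and 2.063 for CVaR.

Lotfi and Zenios (2018) let the moments be ambiguous as well. They take estimates from $K$ analysts, each using $S$ scenarios, enclose them in a joint ellipsoid, and obtain one second order cone program (SOCP) for both risk measures. They attribute much of the conservativeness in their experiments to distribution ambiguity, and they leave open how to build an ellipsoid that is both safe and tight.

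We ask how tight any safe model can be when its only input is these estimates. The answer depends on $K$, because disagreement among independent analysts carries information. The spread of their variance estimates measures kurtosis, and finer features of the spread measure higher moments. We show that every additional factor $S$ in the number of analysts yields exactly two more moments. The model of Lotfi and Zenios is therefore asymptotically optimal for bounded $K$. For $1\ll K=O(S)$, normal returns, and $\alpha=0.95$, about 82% of its overestimate of CVaR can be removed, and no valid method removes more.

### 1.1 Review of related work

The two-moment formula for robust VaR is due to El Ghaoui et al. (2003). Delage and Ye (2010), Nguyen et al. (2021), and Lotfi and Zenios (2024) develop other ambiguity sets for the first two moments. Bounds from higher moments go back to Chebyshev, Markov, and Stieltjes; see Akhiezer (1965), Lindsay and Basak (2000), and Bertsimas and Popescu (2005). Cristi et al. (2026) study what remains ambiguous when all moments are disclosed. In these works the available moments are specified in advance. In ours they are determined by the reports.

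Van Parys et al. (2021) and Sutter et al. (2024) identify least conservative data-driven models when the probability of underestimating risk must decay exponentially in the sample size. We require only a vanishing or fixed probability. Building an ambiguity set by inverting a goodness-of-fit test follows Bertsimas et al. (2018), and our test statistic is a maximum mean discrepancy (Gretton et al., 2012).

The closest statistical work is Duval (2014), which follows Duval and Hoffmann (2011). Duval shows that compound Poisson processes with matching moments can become indistinguishable when only long increments are observed. This is the idea behind our lower bound. Bobkov et al. (2013) quantify the same effect in the entropic central limit theorem. A recent preprint on causal discovery (arXiv:2612.47709) also recovers cumulants from the fluctuations of batch summaries.

To our knowledge, the optimal risk bounds below are new. The main difficulty is in the converse to the lower bound. A safe model must exclude all competing distributions, including those without moments, for which the usual expansions are unavailable.

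Section 2 gives the definitions. Section 3 contains the lower bound (sec. 3.1), a matching ambiguity set (sec. 3.2), explicit formulas and an SOCP (sec. 3.3), and the case of very many analysts (sec. 3.4). Section 4 gives numerical values and Section 5 concludes. The longer proofs are in the appendix.

## 2 Risk models based on analysts' estimates

Let $\xi\in\mathbb R^n$ be the vector of excess returns and $Q$ its distribution, which we call the market. A portfolio $x$ belongs to a nonempty compact set $\mathbb X$ and has loss $-x^\top\xi$. Fix $\alpha\in(0,1)$ and put $\epsilon=1-\alpha$. For a loss $Z$,

$$\mathrm{VaR}_\alpha(Z)=\inf\{t:\mathrm{Prob}(Z>t)\le\epsilon\},\qquad \mathrm{CVaR}_\alpha(Z)=\min_\gamma\ \gamma+\epsilon^{-1}\mathbb E[Z-\gamma]^+ .$$

The minimum is attained at $\gamma=\mathrm{VaR}_\alpha(Z)$ (Rockafellar and Uryasev, 2002). We write $\rho(x,Q)$ for either risk measure of portfolio $x$ in market $Q$.

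Analyst $k=1,\dots,K$ observes $\xi_{k1},\dots,\xi_{kS}$ and reports the sample mean $\bar\mu_k$ and the unbiased sample covariance $\bar\Gamma_k$. All $KS$ scenarios are independent with distribution $Q$, and $\mathbb P_Q$ is the law of the reports. Report $k$ is equivalent to

$$Y_k=\sum_{s=1}^S T(\xi_{ks}),\qquad T(\xi)=\big((\xi_i)_i,(\xi_i\xi_j)_{i\le j}\big)\in\mathbb R^d,\quad d=n(n+3)/2 .$$

Limits are taken as $S\to\infty$ with $K=K(S)$, and $a\ll b$ means $a/b\to0$. The number of assets is fixed, except in Section 3.4.

**Definition 1 (Regular market)** A market is *regular* if it has a bounded density and finite moments of all orders.

**Definition 2 (Safe model)** A risk model is a measurable function $\hat R(x)$ of the reports and the portfolio. It is *safe* for $\rho$ if, for every regular $Q$ and every $\eta>0$,

$$\mathbb P_Q\big(\rho(x,Q)\le\hat R(x)+\eta\ \text{ for all }x\in\mathbb X\big)\to1 .$$

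**Definition 3 (Ambiguity beyond $2r$ moments)** For a regular market $Q_0$ and an integer $r\ge1$, let $\mathbb D_r$ be the set of distributions whose mixed moments of order at most $2r$ equal those of $Q_0$. Put

$$\bar\rho_{r,\alpha}(x)=\sup_{Q\in\mathbb D_r}\rho(x,Q).$$

Let $\mu$ and $\Gamma$ be the mean and covariance of $Q_0$, and put $\sigma(x)=\sqrt{x^\top\Gamma x}$. For both risk measures (Lotfi and Zenios, 2018, Proposition 1),

$$\bar\rho_{1,\alpha}(x)=-\mu^\top x+\sqrt{\alpha/\epsilon}\;\sigma(x).\tag{1}$$

The ellipsoidal model in their Theorem 2 replaces $(\mu,\Gamma)$ by the center of the ellipsoid. It also enlarges the coefficient in (1), by an amount that vanishes when the radius satisfies $\delta/\sqrt S\to0$.

## 3 The least conservative robust VaR and CVaR models

### 3.1 A lower bound for all safe models

**Theorem 1** *Let $Q_0$ be regular, $r\ge1$, and $K=O(S^{r-1})$. Every safe model for VaR or CVaR satisfies, for every $\eta>0$,*

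$$\mathbb P_{Q_0}\Big(\inf_{x\in\mathbb X}\hat R(x)\ge\inf_{x\in\mathbb X}\bar\rho_{r,\alpha}(x)-\eta\Big)\to1 .$$

**Proof.** See Appendix A.1.

**Remark 1** Taking $\mathbb X=\{x\}$ gives the bound for each portfolio. The proof uses only markets with mean $\mu$ and covariance $\Gamma$. Hence the bound holds even if these are revealed to the investor, and $\mathbb X$ may include a minimum expected return constraint.

**Remark 2** For bounded $K$, all reports converge in probability to $(\mu,\Gamma)$. So does the center computed by Lotfi and Zenios, and $\delta/\sqrt S\to0$. Their objective converges to (1), which is optimal by Theorem 1 with $r=1$.

### 3.2 Constructing an ambiguity set that attains the bound

Let $\Omega=[-1,1]^d$, and let $\|\cdot\|_\Omega$ be the $L^2$ norm for the uniform probability on $\Omega$. For $\omega\in\Omega$ put

$$\hat\Phi(\omega)=\frac1K\sum_{k=1}^Ke^{i\omega^\top Y_k/\sqrt S},\qquad \Phi_Q(\omega)=\Big(\mathbb E_Q\,e^{i\omega^\top T(\xi)/\sqrt S}\Big)^S .$$

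**Definition 4 (Ambiguity set of the reports)** For $\lambda>0$, let $\mathbb A_\lambda$ consist of all distributions $Q$ on $\mathbb R^n$ with $\|\Phi_Q-\hat\Phi\|_\Omega<\lambda/\sqrt K$.

We have $\mathbb E_Q\|\hat\Phi-\Phi_Q\|_\Omega^2\le1/K$. Markov's inequality gives, for every $Q$, $K$, and $S$,

$$\mathbb P_Q(Q\in\mathbb A_\lambda)\ge1-\lambda^{-2}.\tag{2}$$

**Theorem 2** *Let $r\ge2$, $K\gg S^{r-2}$, and $\lambda=\min\{K/S^{r-2},S\}^{1/5}$. For VaR, let $\hat R(x)$ be the supremum of $\rho(x,Q)$ over $\mathbb A_\lambda$. For CVaR, take the supremum over the members of $\mathbb A_\lambda$ with $\mathbb E_Q|\xi|^2\le\lambda$. Both models are safe. If $Q_0$ is regular and $0<\eta<\epsilon$, then with $\mathbb P_{Q_0}$-probability tending to one:*

1. *Every member of $\mathbb A_\lambda$ is within total variation distance $\eta$ of $\mathbb D_r$.*
2. *For VaR, $\hat R(x)\le\bar\rho_{r,\alpha+\eta}(x)$ for all $x\in\mathbb X$.*
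3. *For CVaR, $\hat R(x)\le\bar\rho_{r,\alpha}(x)+\eta$ for all $x\in\mathbb X$.*

**Proof.** See Appendix A.2.

**Remark 3** For $S^{r-2}\ll K=O(S^{r-1})$, Theorems 1 and 2 match for CVaR. For VaR they match wherever the monotone function $\alpha\mapsto\inf_x\bar\rho_{r,\alpha}(x)$ is continuous, which excludes at most countably many levels. Theorem 2 describes the information in the reports. We do not claim that optimizing over $\mathbb A_\lambda$ is tractable.

### 3.3 Explicit formulation for normal markets

We first record a way to bound CVaR by one expectation.

**Proposition 1** *Let $q$ be convex on $\mathbb R$, with $q(t)=1$ and $q'(t)>0$. If $\mathbb E\,q(Z)^2\le\epsilon$, then $\mathrm{VaR}_\alpha(Z)\le\mathrm{CVaR}_\alpha(Z)\le t$.*

**Proof.** Put $b=2q'(t)$ and $\gamma=t-1/b$. Then $q(z)^2\ge2q(z)-1\ge b(z-\gamma)$. Hence $\mathbb E[Z-\gamma]^+\le\epsilon/b$ and $\mathrm{CVaR}_\alpha(Z)\le\gamma+1/b=t$. ∎

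Let $\mathcal N$ be the standard normal law, with density $\varphi$ and $\alpha$-quantile $z_\alpha$. Let $\mathbb M_r$ be the set of laws on $\mathbb R$ that share its first $2r$ moments. Let $v_r$ and $c_r$ be the suprema of $\mathrm{VaR}_\alpha$ and $\mathrm{CVaR}_\alpha$ over $\mathbb M_r$. Write $H_j$ for the monic Hermite polynomials orthogonal under $\mathcal N$, write $\zeta_r$ for the largest zero of $H_r$, and put

$$\Lambda_r(t)=\sum_{j=0}^r H_j(t)^2/j!\,.$$

**Theorem 3** *If $Q_0$ is normal with $\Gamma\succ0$, then $\bar\rho_{r,\alpha}(x)$ equals $-\mu^\top x+v_r\sigma(x)$ for VaR and $-\mu^\top x+c_r\sigma(x)$ for CVaR. Moreover:*

1. *If $1/\epsilon>\Lambda_r(\zeta_r)$, then $v_r=c_r$, and this is the unique $t>\zeta_r$ with $\Lambda_r(t)=1/\epsilon$.*
2. *If $1/\epsilon<\Lambda_r(\zeta_r)$, then $v_r<c_r$.*
3. *As $r\to\infty$, locally uniformly in $\alpha$,*

$$v_r=z_\alpha+\frac{\pi+o(1)}{2\sqrt r},\qquad c_r=\frac{\varphi(z_\alpha)}{\epsilon}\Big(1+\frac{\pi^2+o(1)}{24\,r}\Big).$$

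**Proof.** See Appendix A.3.

**Remark 4** The formula for $v_r$ in part 1 and the order $r^{-1/2}$ come from classical moment theory. Since $\Lambda_2(t)=(t^4+3)/2$, we have $v_2=c_2=(2\alpha/\epsilon-1)^{1/4}$ for $\alpha>1/2$.

#### 3.3.1 Algorithm for a moderate number of analysts

The value $c_2$ is attained by changing one coefficient in the two-moment model.

1. Compute the averages $\hat\mu$ and $\hat\Gamma$ of the reports.
2. Form the vectors
$$D_k=\Big(\sqrt S\,\hat\Gamma^{-1/2}(\bar\mu_k-\hat\mu),\ \sqrt{\tfrac{S-1}2}\,\mathrm{vec}\big(\hat\Gamma^{-1/2}(\bar\Gamma_k-\hat\Gamma)\hat\Gamma^{-1/2}\big)\Big).$$
3. Let $\hat\theta$ be the larger of 1 and the top eigenvalue of $K^{-1}\sum_kD_kD_k^\top$.
4. Minimize over $\mathbb X$
$$\hat R(x)=-\hat\mu^\top x+\min\Big\{\sqrt{\alpha/\epsilon},\ \big(2\hat\theta\alpha/\epsilon-1\big)^{1/4}\Big\}\,|\hat\Gamma^{1/2}x| .\tag{3}$$

For polyhedral $\mathbb X$ this is an SOCP.

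**Theorem 4** *Let $\alpha>1/2$ and $K\to\infty$. In every market with finite fourth moments and nonsingular covariance, (3) converges in probability, uniformly on $\mathbb X$, to an upper bound on the true CVaR. Hence it is safe for VaR and CVaR. In a normal market the limit is $-\mu^\top x+c_2\sigma(x)$, which is optimal when $K=O(S)$.*

**Proof.** See Appendix A.4.

**Remark 5** The length $|D_k|$ is the ellipsoidal distance of Lotfi and Zenios from report $k$ to the center $(\hat\mu,\hat\Gamma)$. Their model uses the largest such distance to increase the coefficient in (1). Model (3) uses the covariance of the same vectors to decrease it.

### 3.4 Extension to very many analysts

We now isolate distribution ambiguity by treating $\mu$ and $\Gamma$ as known. Fix $x\ne0$ and $\beta\in(0,1)$. A statistic $\hat R$ is a *confidence bound* if $\mathbb P_Q(\hat R\ge\rho(x,Q))\ge1-\beta$ for all $Q\in\mathbb D_1$.

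**Theorem 5** *Let $Q_0$ be normal with $\Gamma\succ0$. Suppose that $\log K/\log S\to\infty$ and $\log K=S^{o(1)}$. Put*

$$g=\frac\pi2\,\sigma(x)\sqrt{\frac{\log S}{\log K}}\ \text{ for VaR},\qquad g=\frac{\pi^2}{24}\,\frac{\varphi(z_\alpha)}{\epsilon}\,\sigma(x)\,\frac{\log S}{\log K}\ \text{ for CVaR}.$$

1. *Every confidence bound satisfies $\liminf\mathbb P_{Q_0}\big(\hat R\ge\rho(x,Q_0)+(1-\eta)g\big)\ge1-\beta$ for all $\eta>0$.*
2. *Some confidence bound satisfies $\mathbb P_{Q_0}\big(\hat R\le\rho(x,Q_0)+(1+\eta)g\big)\to1$ for all $\eta>0$.*

*Here $n$, $\mu$, $\Gamma$, and $x$ may vary with $S$.*

**Proof.** See Appendix A.5.

## 4 Numerical values

Table 1 evaluates Theorem 3. Its entries are limits as $S\to\infty$, and we do not assert them as finite-sample guarantees.

| Number of analysts | Moments | $\alpha=0.95$ | $\alpha=0.975$ | $\alpha=0.99$ |
|---|---|---|---|---|
| bounded | 2 | 4.359 | 6.245 | 9.950 |
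| $1\ll K=O(S)$ | 4 | 2.466 | 2.962 | 3.746 |
| $S\ll K=O(S^2)$ | 6 | 2.298 | 2.597 | 3.020 |
| true CVaR | | 2.063 | 2.338 | 2.665 |
| true VaR | | 1.645 | 1.960 | 2.326 |

Table 1: Smallest coefficient of $\sigma(x)$ attainable by a safe model in a normal market.

The first three rows apply to both risk measures. The thresholds $\Lambda_r(\zeta_r)$ are $1$, $2$, $6$, and $12+4\sqrt6\approx21.8$ for $r=1,\dots,4$. At $\alpha=0.95$, the equivalence of robust VaR and robust CVaR therefore persists through six moments and fails at eight.

## 5 Conclusions

For analysts who sample independently from one market, with $S$ large, the results give three conclusions.

1. With a bounded number of analysts, the objective of Lotfi and Zenios cannot be improved asymptotically in any regular market.
2. With $1\ll K=O(S)$, the reports support a four-moment model and nothing tighter. In normal markets with $\alpha>1/2$, the SOCP (3) attains this limit.
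3. Further gains are slow. In the setting of Theorem 5 the overestimate decreases only logarithmically in $K$, and more slowly for VaR than for CVaR.

The lower bounds also apply to methods that allow analysts to sample from different markets, provided they are valid when the markets coincide. The upper bounds need a common market. Estimates from overlapping rolling windows are dependent and are not covered.

## A Appendix: Proofs

Positive constants $C$ and $c$ may change from line to line. They do not depend on $S$, $K$, $m$, the multi-index $a$, or the competing distribution $Q$.

### A.1 Proof of Theorem 1

The first lemma is a standard polynomial correction of moments, as used, for example, by Diakonikolas et al. (2017).

**Lemma 1** *For regular $Q_0$ and $r\ge1$ there is $c>0$ with the following property. Let $0<\tau<1$, and let the moments of orders $0,\dots,2r$ of a nonnegative measure $\nu$ be within $c\tau$ of those of $Q_0$. Then $(1-\tau)\nu+\tau\nu'\in\mathbb D_r$ for some measure $0\le\nu'\le2Q_0$.*

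**Proof.** Choose a ball $B$ with $Q_0(B)>0$. Since $Q_0$ has a density, the monomials are linearly independent in $L^2(Q_0|_B)$. So there is a unique polynomial $q$ of degree at most $2r$ with

$$\int_B\xi^a q\,dQ_0=\frac{1-\tau}\tau\int\xi^a\,d(Q_0-\nu),\qquad|a|\le2r .$$

The right sides are at most $c$ in absolute value, so $|q|\le1$ on $B$ if $c$ is small. Take $\nu'=(1+q1_B)Q_0$. ∎

**Lemma 2** *Let $Q_0$ and $Q_1\in\mathbb D_r$ be regular, and let $K=O(S^{r-1})$. If events $E_S$ satisfy $\mathbb P_{Q_1}(E_S)\to0$, then $\mathbb P_{Q_0}(E_S)\to0$.*

**Proof.** We use Theorem 19.2 of Bhattacharya and Ranga Rao (1976). Consider i.i.d. vectors in $\mathbb R^d$ with nonsingular covariance, all moments finite, and characteristic function in some $L^p$, $p<\infty$. For every $J\ge1$, the standardized sum of $S$ terms has, for large $S$, a density

$$p(y)=\varphi_d(y)\Big(1+\sum_{j=1}^JS^{-j/2}P_j(y)\Big)+o(S^{-J/2})(1+|y|)^{-J-2},\tag{4}$$

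uniformly in $y$. Here $\varphi_d$ is the standard normal density, and the polynomial $P_j$ depends only on the moments of order at most $j+2$.

To apply this to $T(\xi)$, consider $n+2$ standard normal scenarios, with sample mean $\bar\mu$ and centered scatter matrix $W$. By the Wishart formula, $(\bar\mu,W)$ has density proportional to $\exp(-((n+2)|\bar\mu|^2+\mathrm{tr}\,W)/2)$ on $\{W\succ0\}$. The joint density of the scenarios is proportional to the same expression. Hence the map from scenarios to $(\bar\mu,W)$ sends Lebesgue measure to a multiple of Lebesgue measure on that set. The further map to $\sum_sT(\xi_s)$ has constant Jacobian. So in a regular market the sum of $n+2$ terms has a bounded density, and the characteristic function of $T(\xi)$ lies in $L^{2n+4}$.

Suppose $r=1$. Then $K$ is bounded, and by adding reports we may take it constant. By (4), the vectors $(Y_k-S\,\mathbb ET)/\sqrt S$ converge jointly in total variation to a nonsingular normal law in each market. The two limits are mutually absolutely continuous, which proves the claim.

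Suppose $r\ge2$. The moments of $T(\xi)$ up to order $r$ agree in the two markets. So do the standardization and $P_1,\dots,P_{r-2}$. Let $p_0,p_1$ be the two densities, take $J=4r+d$, and put $B=\{|y|^2\le2r\log S\}$. On $B$ we have $\varphi_d\ge cS^{-r}$. Thus, for large $S$, (4) gives on $B$

$$p_1\ge\varphi_d/2,\qquad|p_0-p_1|\le CS^{-(r-1)/2}(1+|y|)^C\varphi_d .$$

It also gives $\int_{B^c}p_i=o(S^{1-r})$ for $i=0,1$. Therefore

$$\int_B\frac{p_0^2}{p_1}=\int_B\frac{(p_0-p_1)^2}{p_1}+2\int_Bp_0-\int_Bp_1\le1+CS^{1-r}.$$

The Cauchy–Schwarz inequality on $B^K$ now yields

$$\mathbb P_{Q_0}(E_S)\le K\cdot o(S^{1-r})+(1+CS^{1-r})^{K/2}\,\mathbb P_{Q_1}(E_S)^{1/2}\to0 .\qquad∎$$

To prove the theorem, fix $t<\inf_{\mathbb X}\bar\rho_{r,\alpha}$. For each $x\in\mathbb X$, some $Q\in\mathbb D_r$ has $\rho(x,Q)>t$.

We may take this $Q$ regular. Let $\nu_j$ be the law of $\xi1_{\{|\xi|\le j\}}+U/j$, where $\xi\sim Q$ and $U$ is independent and uniform on the unit ball. Its moments up to order $2r$ converge to those of $Q_0$. Lemma 1 turns $\nu_j$ into regular members of $\mathbb D_r$ that converge weakly to $Q$. Under weak convergence VaR is lower semicontinuous, and CVaR is continuous when second moments are bounded. So the strict inequality holds for large $j$.

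By the same semicontinuity, the inequality persists in a neighborhood of $x$. Compactness gives regular $Q_1,\dots,Q_N\in\mathbb D_r$ with $\max_j\rho(x,Q_j)>t$ on $\mathbb X$. By safety, the event $\{\hat R\ge\rho(\cdot,Q_j)-\eta\text{ on }\mathbb X\}$ has probability tending to one under $Q_j$. By Lemma 2 the same holds under $Q_0$. On the intersection of these $N$ events, $\hat R\ge t-\eta$ on $\mathbb X$. Since $t$ and $\eta$ are arbitrary, the theorem follows. ∎

### A.2 Proof of Theorem 2

Let $\chi$ be the probability density on $(-\frac12,\frac12)^d$ proportional to $\prod_j\exp(-1/(1-4\omega_j^2))$. Put $w=\chi*\chi$ and $\psi(y)=\int_\Omega w(\omega)e^{i\omega^\top y}d\omega$. Then

$$0\le\psi\le1,\qquad1-\psi(y)\le C|y|^2,\qquad\|\partial^aw\|_\infty\le C(C|a|^2)^{|a|},$$

with $0^0=1$. The last bound is the usual derivative estimate for this bump function.

The next lemma passes from the reports to damped moments of a single scenario. It assumes nothing about the moments of $Q$.

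**Lemma 3** *For regular $Q_0$ there are $\eta_0,S_0>0$ such that the following holds. If $S\ge S_0$ and $\|\Phi_Q-\Phi_{Q_0}\|_\Omega\le\eta_0$, then for every multi-index $a$,*

$$\big|(\mathbb E_Q-\mathbb E_{Q_0})\big[T^a\psi(T/\sqrt S)\big]\big|\le C(C|a|^2)^{|a|}\,S^{|a|/2-1}\,\|\Phi_Q-\Phi_{Q_0}\|_\Omega .$$

**Proof.** Let $G(\omega)=\exp(-\omega^\top\Sigma\omega/2)$, where $\Sigma=\mathrm{Cov}_{Q_0}(T)$. By the central limit theorem, $|\Phi_{Q_0}|\to G\ge c$ uniformly on $\Omega$. We claim that, for suitable $\eta_0$ and $S_0$,

$$\sup_\Omega|\Phi_Q/\Phi_{Q_0}-1|\le1/2.\tag{5}$$

Otherwise there are $S_j\to\infty$ and $Q_j$ that violate (5), with $\|\Phi_{Q_j}-\Phi_{Q_0}\|_\Omega\to0$. Let $\Psi_j$ be the characteristic function of $W_j=(Y_1-S_j\mathbb E_{Q_0}T)/\sqrt{S_j}$ under $Q_j$. Then $\Psi_j\to G$ in $L^2(\Omega)$. For $0<b\le1$, the average of $1-\Psi_j$ over $b\Omega$ is

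$$\mathbb E\Big[1-\prod_l\frac{\sin bW_{jl}}{bW_{jl}}\Big]\ge\tfrac12\,\mathrm{Prob}(|W_j|_\infty\ge2/b).$$

This average converges to that of $1-G$, which is small for small $b$. Hence $(W_j)$ is tight and $(\Psi_j)$ is equicontinuous. The convergence to $G$ is then uniform on $\Omega$, which contradicts the failure of (5).

Let $\phi_Q$ be the characteristic function of $T/\sqrt S$, so that $\Phi_Q=\phi_Q^S$. The continuous functions $\phi_Q/\phi_{Q_0}$ and $\exp(S^{-1}\mathrm{Log}(\Phi_Q/\Phi_{Q_0}))$ have the same nonvanishing $S$-th power and agree at 0. So they agree on $\Omega$. With (5), this gives

$$|\phi_Q-\phi_{Q_0}|\le CS^{-1}|\Phi_Q-\Phi_{Q_0}|\quad\text{on }\Omega .$$

Integration by parts gives $y^a\psi(y)=i^{|a|}\int_\Omega\partial^aw(\omega)e^{i\omega^\top y}d\omega$. Thus the quantity to be bounded equals $S^{|a|/2}\big|\int_\Omega\partial^aw\,(\phi_Q-\phi_{Q_0})\,d\omega\big|$, and the lemma follows. ∎

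Safety of both models follows from (2), because $\lambda\to\infty$. Now work on the event $Q_0\in\mathbb A_\lambda$. Every $Q\in\mathbb A_\lambda$ then has $\|\Phi_Q-\Phi_{Q_0}\|_\Omega\le2\lambda/\sqrt K\to0$. Put $\nu=\psi(T/\sqrt S)\,Q$.

Each monomial in $\xi$ of degree at most $2r$ equals $T^a$ for some $|a|\le r$. By Lemma 3 and the bound on $1-\psi$, the moments of $\nu$ up to order $2r$ differ from those of $Q_0$ by at most

$$C\big(\lambda S^{r/2-1}K^{-1/2}+S^{-1}\big)\le C\lambda^{-3/2}.$$

The case $a=0$ bounds the mass of the nonnegative measure $Q-\nu$. By Lemma 1, $Q$ is within total variation distance $\tau=C\lambda^{-3/2}$ of some $Q'\in\mathbb D_r$. This proves part 1.

Couple $Q$ and $Q'$ so that they differ with probability at most $\tau$. The definitions and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mathrm{VaR}_\alpha(x,Q)&\le\mathrm{VaR}_{\alpha+\tau}(x,Q'),\\ \mathrm{CVaR}_\alpha(x,Q)&\le\mathrm{CVaR}_\alpha(x,Q')+\epsilon^{-1}|x|\sqrt\tau\Big(\sqrt{\mathbb E_Q|\xi|^2}+\sqrt{\mathbb E_{Q'}|\xi|^2}\Big).\end{aligned}\tag{6}$$

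The last term is $O(\lambda^{-1/4})$ when $\mathbb E_Q|\xi|^2\le\lambda$. Parts 2 and 3 follow. ∎

### A.3 Proof of Theorem 3

For $x\ne0$, normal returns can be written as

$$\xi=\mu-\frac{\Gamma x}{\sigma(x)}Z+W,\tag{7}$$

where $Z\sim\mathcal N$, and $W$ is centered normal, independent of $Z$, with $x^\top W=0$. The loss is $-\mu^\top x+\sigma(x)Z$. Replacing the law of $Z$ by any member of $\mathbb M_r$ gives a member of $\mathbb D_r$. Conversely, the standardized loss under any member of $\mathbb D_r$ has its law in $\mathbb M_r$. This proves the formulas for $\bar\rho_{r,\alpha}$.

**Part 1.** The function $\Lambda_r$ increases strictly to infinity on $[\zeta_r,\infty)$. Let $t^*>\zeta_r$ solve $\Lambda_r(t^*)=1/\epsilon$. Put

$$q_t(z)=\Lambda_r(t)^{-1}\sum_{j\le r}H_j(t)H_j(z)/j!\,.$$

Then $q_t(t)=1$, and $\mathbb E\,q_t^2=1/\Lambda_r(t)$ under every law in $\mathbb M_r$.

For $t>\zeta_r$ we use the following quadrature facts (Akhiezer, 1965, ch. 1). The polynomial $(z-t)q_t(z)$ has $r+1$ simple real zeros. They interlace with the zeros of $H_r$, so $t$ is the largest. They support a law in $\mathbb M_r$, whose mass at $t$ is necessarily $1/\Lambda_r(t)$.

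For $\zeta_r<t<t^*$ this mass exceeds $\epsilon$, so $v_r\ge t^*$. Next, replace $q_{t^*}$ by 0 to the left of its largest zero. The result is convex, because all the zeros are real. Proposition 1 gives $c_r\le t^*$.

**Part 2.** Suppose $v_r=c_r=t$. Take $Z_j$ with laws in $\mathbb M_r$ and $t_j=\mathrm{VaR}_\alpha(Z_j)\to t$. Then $\mathrm{Prob}(Z_j\ge t_j)\ge\epsilon$ and $\mathbb E[Z_j-t_j]^+\le\epsilon(t-t_j)\to0$. A subsequential weak limit $Z$ therefore satisfies $Z\le t$ and $\mathrm{Prob}(Z=t)\ge\epsilon$. By uniform integrability it has the normal moments up to order $2r-1$.

With $u(z)=H_r(z)/(z-\zeta_r)$, orthogonality gives

$$0\le\mathbb E[(t-Z)u(Z)^2]=(t-\zeta_r)\,\mathbb E_{\mathcal N}u^2,$$

so $t\ge\zeta_r$. Fatou's lemma gives $\epsilon\le\mathbb E\,q_t(Z)^2\le1/\Lambda_r(t)\le1/\Lambda_r(\zeta_r)$, contrary to the hypothesis.

**Part 3.** We write $m$ for $r$ and put $h_j=H_j/\sqrt{j!}$. The recurrence $zh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives

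$$\mathbb E_{\mathcal N}[z^2q^2]\le4(\deg q+1)\,\mathbb E_{\mathcal N}q^2.\tag{8}$$

**Lemma 4** *Let $0<\tau\le1/3$. Suppose a nonnegative measure $\nu$ satisfies $|\int q^2d\nu-\mathbb E_{\mathcal N}q^2|\le\tau\,\mathbb E_{\mathcal N}q^2$ for all real polynomials $q$ of degree at most $m$. Then $(1-3\tau)\nu+\tau\mathcal N+\nu'\in\mathbb M_m$ for some nonnegative $\nu'$ of mass at most $3\tau$, supported on $\{z^2\le12m\}$.*

**Proof.** The functional $L(p)=(1-\tau)\mathbb E_{\mathcal N}p-(1-3\tau)\int p\,d\nu$ satisfies $\tau\mathbb E_{\mathcal N}q^2\le L(q^2)\le3\tau\mathbb E_{\mathcal N}q^2$ for $\deg q\le m$. By (8), $L((12m-z^2)q^2)\ge0$ for $\deg q\le m-1$. Nonnegativity on these two families implies that $L$ is represented, up to degree $2m$, by a nonnegative measure on $\{z^2\le12m\}$ (Karlin and Studden, 1966, ch. IV). Take this measure as $\nu'$. ∎

*Lower estimates.* Fix $\eta\in(0,1)$. Put $\Delta=\pi/((1+\eta)\sqrt m)$, and let $\nu_t$ place mass $\Delta\varphi(z)$ at each $z\in t+\Delta\mathbb Z$.

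Let $u=q\sqrt\varphi$, where $\deg q\le m$ and $\int u^2=1$, and put $l=\lfloor\eta m\rfloor$. The identity

$$(h_j\sqrt\varphi)'=\tfrac12\big(\sqrt j\,h_{j-1}-\sqrt{j+1}\,h_{j+1}\big)\sqrt\varphi$$

gives $\|u^{(k)}\|_2\le(m+l)^{k/2}$ for $k\le l$. By Leibniz's rule, $\|(u^2)^{(l)}\|_1\le(2\sqrt{m+l})^l$. Poisson summation then gives, for large $m$,

$$\Big|\int q^2d\nu_t-1\Big|\le\sum_{j\ne0}\Big(\frac{\Delta\sqrt{m+l}}{\pi|j|}\Big)^l\le4(1+\eta)^{-l/2}\le m^{-2}.$$

Lemma 4 with $\tau=m^{-2}$ yields a law $M_t\in\mathbb M_m$. It dominates $(1-3m^{-2})\nu_t$ and differs from $\nu_t$ by $O(\Delta^4)$ in total variation. Since $\int e^{z^2/4}d\nu_t\le C$, it also satisfies

$$M_t\ge m^{-2}\mathcal N,\qquad\mathbb E_{M_t}(|Z|+Z^2)^k\le(Cm)^k\quad(1\le k\le2m).\tag{9}$$

For VaR, take $t=z_\alpha+(1-\eta)\Delta/2$. The midpoint rule gives

$$M_t[t,\infty)=\epsilon+\eta\Delta\varphi(z_\alpha)/2+O(\Delta^2)>\epsilon,$$

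so the VaR of $M_t$ is at least $t$.

For CVaR, take $t=z_\alpha+\Delta/2$ and let $F(\gamma)=\gamma+\epsilon^{-1}\mathbb E_{M_t}[Z-\gamma]^+$. For a Schwartz function $f$, the Euler–Maclaurin formula gives

$$\Delta\sum_{j\ge0}f\big((j+\tfrac12)\Delta\big)=\int_0^\infty f+\frac{\Delta^2}{24}f'(0)+O(\Delta^4).$$

Apply this to $f(s)=s\varphi(z_\alpha+s)$ and to $f(s)=\varphi(z_\alpha+s)$. We obtain

$$F(z_\alpha)\ge\frac{\varphi(z_\alpha)}\epsilon\Big(1+\frac{\Delta^2}{24}\Big)-O(\Delta^4),\qquad F'_+(z_\alpha)=O(\Delta^2).$$

The function $F$ is minimized at the VaR of $M_t$, which tends to $z_\alpha$ because $M_t\to\mathcal N$ weakly. By convexity, $\min F\ge F(z_\alpha)-o(\Delta^2)$. Letting $\eta\to0$ gives both lower estimates.

*Upper estimates.* Now put $\Delta=\pi/((1-\eta)\sqrt m)$. Let $Z$ have any law in $\mathbb M_m$, with characteristic function $\phi$. We first show that, for large $m$,

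$$|\phi(s)-e^{-s^2/2}|\le\min\{s^2,e^{-cm}\}\qquad\text{for }|s|\le2\pi/\Delta.\tag{10}$$

The bound $s^2$ follows from the first two moments. For the other bound, put $P_s(z)=e^{-s^2/2}\sum_{j<m}(is)^jH_j(z)/j!$. The Hermite recurrence gives

$$(\partial_s-iz)P_s=-e^{-s^2/2}\frac{(is)^{m-1}}{(m-1)!}\,(sH_{m-1}+iH_m).$$

The squared $L^2$ norm of the right side involves only the first $2m$ moments, and equals $(s^2+m)e^{-s^2}s^{2(m-1)}/(m-1)!$. By Stirling's formula this is at most $e^{-cm}$ for $|s|\le(1-\eta)\sqrt m$. Integrating $\partial_s(e^{-isz}P_s)$ from $P_0=1$ shows that $P_s(Z)$ is within $e^{-cm}$ of $e^{isZ}$ in $L^2$. Hence $|\mathbb E\,P_s(Z)^2-\phi(2s)|\le3e^{-cm}$. Since $\mathbb E\,P_s(Z)^2$ is the same for all laws in $\mathbb M_m$, including $\mathcal N$, we get (10).

We use two extremal majorants. There are real entire functions $F_0\ge1_{[0,\infty)}$ and $F_1\ge[\,\cdot\,]^+$, with Fourier transforms supported in $[-2\pi,2\pi]$, such that

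$$\int\big(F_0-1_{[0,\infty)}\big)=\frac12,\qquad\int\big(F_1-[\,\cdot\,]^+\big)=\frac1{24}.$$

The first comes from Beurling's function (Vaaler, 1985). The second is given by Littmann (2006), and equals $\pi^{-2}\cos^2(\pi z)\big(1+z\sum_{j\ge0}(z-j-\frac12)^{-2}\big)$. Each is unchanged by convolution with a Schwartz function whose transform is 1 near $[-2\pi,2\pi]$, so each has an integrable second derivative.

Let $G(z)=F_j((z-t)/\Delta)$ for $j=0$ or $1$. Then $(\mathbb E-\mathbb E_{\mathcal N})G=\int G''D$, where $D(y)=(\mathbb E-\mathbb E_{\mathcal N})[Z-y]^+$ has Fourier transform $(e^{-s^2/2}-\phi(s))/s^2$. By Fourier inversion and (10),

$$|(\mathbb E-\mathbb E_{\mathcal N})G|\le\|G''\|_1\int_{|s|\le2\pi/\Delta}\min\{1,e^{-cm}/s^2\}\,ds=o(\Delta^2).$$

Take $t=z_\alpha+(1+\eta)\Delta/2$ for $F_0$ and $t=z_\alpha$ for $F_1$. Dominated convergence gives, uniformly over $\mathbb M_m$,

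$$\mathrm{Prob}\big(Z\ge z_\alpha+(1+\eta)\Delta/2\big)\le\epsilon-\eta\Delta\varphi(z_\alpha)/2+o(\Delta)<\epsilon,$$

$$\mathbb E[Z-z_\alpha]^+\le\mathbb E_{\mathcal N}[Z-z_\alpha]^++\Delta^2\varphi(z_\alpha)/24+o(\Delta^2).$$

Letting $\eta\to0$ gives both upper estimates. All the estimates are uniform for $\alpha$ in compact subsets of $(0,1)$. ∎

### A.4 Proof of Theorem 4

An invertible affine change of the returns transforms all $D_k$ by one orthogonal map. So we may assume $\mu=0$ and $\Gamma=I$. Put $V=(\xi,\mathrm{vec}(\xi\xi^\top-I)/\sqrt2)$, and let $\theta$ be the top eigenvalue of $\Sigma=\mathrm{Cov}(V)$. Then $\theta\ge1$. In a normal market $\theta=1$, because $\mathrm{Var}(b^\top\xi+\xi^\top B\xi/\sqrt2)=|b|^2+\mathrm{tr}\,B^2$ for symmetric $B$.

Let $U_k=S^{-1/2}\sum_sV(\xi_{ks})$. By the central limit theorem $|U_k|^2$ converges in law, and its mean equals the mean of the limit. So it is uniformly integrable. The weak law for triangular arrays gives $K^{-1}\sum_kU_kU_k^\top\to\Sigma$ and $K^{-1}\sum_kU_k\to0$ in probability.

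The vector $U_k'=\big(\sqrt S\bar\mu_k,\sqrt{S/2}\,\mathrm{vec}(\frac{S-1}S\bar\Gamma_k-I)\big)$ satisfies $\mathbb E|U_k'-U_k|^2=\frac S2\mathbb E|\bar\mu_k|^4=O(1/S)$. The $D_k$ are obtained by centering the $U'_k$ at their average and applying a common linear map that tends to the identity. Hence $(\hat\mu,\hat\Gamma,\hat\theta)\to(0,I,\theta)$ in probability.

It remains to bound the CVaR of $Z=u^\top\xi$ for a unit vector $u$. The bound $\sqrt{\alpha/\epsilon}$ is (1). For the other bound, put

$$t=(2\theta\alpha/\epsilon-1)^{1/4}>1,\qquad p(z)=tz+\tfrac12(t^2-1)(z^2-1),\qquad N=\tfrac12(t^4+1)=\theta\alpha/\epsilon .$$

Then $p(Z)$ is the inner product of $V$ with $(tu,(t^2-1)\mathrm{vec}(uu^\top)/\sqrt2)$, a vector of squared length $N$. Thus $\mathbb E\,p(Z)=0$ and $\mathbb E\,p(Z)^2\le\theta N$. Also $p(t)=N$. The convex function $q=(p+\theta)/(N+\theta)$ therefore has $q(t)=1$, $q'(t)>0$, and

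$$\mathbb E\,q(Z)^2\le\frac{\theta}{N+\theta}=\epsilon .$$

Proposition 1 gives $\mathrm{CVaR}_\alpha(Z)\le t$. For $\theta=1$ we have $t=c_2\le\sqrt{\alpha/\epsilon}$, and optimality follows from Theorems 1 and 3. ∎

### A.5 Proof of Theorem 5

Put $\ell=\log K/\log S$. Then $\ell\to\infty$ and $\ell=S^{o(1)}$. In this proof $Z$ is the standardized loss, $T=(Z,Z^2)$, and $\eta>0$ is small.

**Part 1.** Let $m=\lceil(1+\eta)\ell\rceil$. In (7), replace the law of $Z$ by the law $M=M_t\in\mathbb M_m$ constructed in Appendix A.3 for the risk measure at hand. The resulting market $Q$ belongs to $\mathbb D_1$, and $\rho(x,Q)\ge\rho(x,Q_0)+(1-O(\eta))g$. It suffices to show that the total variation distance between $\mathbb P_Q$ and $\mathbb P_{Q_0}$ tends to zero.

Given one analyst's values $Z_1,\dots,Z_S$, the conditional law of the report depends only on $\sum_sT(Z_s)$. Indeed, two vectors with equal sums and equal sums of squares differ by an orthogonal map that fixes $(1,\dots,1)$. Applying this map across the $S$ scenarios preserves both the report and the law of $(W_1,\dots,W_S)$. So we need only compare the laws of $\sum_sT(Z_s)$, whatever $n$ is.

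We follow Lindeberg's replacement method, using the Hellinger distance $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This squared distance is jointly convex, subadditive over products, not increased by convolution, and at most $\|p-p'\|_1$.

*Step 1: a smoothing density.* The sum of $N$ copies of $T$ under $\mathcal N$ has density

$$f_N(u,v)\propto e^{-v/2}\big([v-u^2/N]^+\big)^{(N-3)/2}.$$

Its logarithmic derivatives are $-(N-3)u/(Nw)$ and $(N-3-w)/(2w)$, where $u\sim N(0,N)$ and $w=v-u^2/N\sim\chi^2_{N-1}$. Take $N=\lfloor S/(5m^3)\rfloor=S^{1-o(1)}$. Normal and chi-square moments give

$$\|1/w\|_{4m}\le C/N,\qquad\|u\|_{4m}+\|w-N+3\|_{4m}\le Cm\sqrt N .$$

So both logarithmic derivatives have $L^{2m}$ norm at most $Cm/\sqrt N$.

Let $G=f_{2mN}$, the $2m$-fold convolution of $f_N$. For $|a|\le2m$, put each derivative on a different factor. This writes $\partial^aG/G$ as the conditional expectation, given the sum, of a product of $|a|$ independent logarithmic derivatives. Hence

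$$\|\partial^aG/G\|_{L^{2m}(G)}\le(Cm/\sqrt N)^{|a|}.\tag{11}$$

*Step 2: one replacement.* Let $p_0$ and $p_1$ be the densities $\mathbb E\,G(\cdot-T(Z))$ for $Z\sim\mathcal N$ and $Z\sim M$. Taylor's formula gives $p_i=(1+A_i)G+R_i$, where

$$A_i=\sum_{1\le|a|<2m}\frac{(-1)^{|a|}\,\mathbb E_iT^a}{a!}\,\frac{\partial^aG}G .$$

Put $b=Cm^2/\sqrt N=S^{-1/2+o(1)}$. By (9) and (11), the terms of order $k$ have total $L^{2m}(G)$ norm at most $b^k$, and the integral remainder satisfies $\|R_i\|_1\le b^{2m}$. The terms of order at most $m$ agree, because $M\in\mathbb M_m$. Therefore

$$\int(A_0-A_1)^2G\le b^{2m},\qquad\int_{\{A_0<-1/2\}}G\le(4b)^{2m},$$

the second by Markov's inequality. Pointwise,

$$\Big(\sqrt{[1+A_0]^+}-\sqrt{[1+A_1]^+}\Big)^2\le2(A_0-A_1)^2+1_{\{A_0<-1/2\}} .$$

Also $d_H^2(p_i,[1+A_i]^+G)\le\|R_i\|_1$. The triangle inequality gives $d_H^2(p_0,p_1)\le C(4b)^{2m}=S^{-m(1-o(1))}$.

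*Step 3: all replacements.* Change the laws of the $S$ scenarios from $\mathcal N$ to $M$ one at a time. By (9), each of the other $S-1$ scenarios can be generated by tossing an independent coin that, with probability $m^{-2}$, selects a draw from $\mathcal N$. By Chernoff's bound, at least $2mN$ coins do so, except with probability $e^{-cS/m^2}$. Condition on the coins and apply Step 2. The triangle inequality over $S$ replacements and subadditivity over $K$ analysts give

$$d_H^2(\mathbb P_Q,\mathbb P_{Q_0})\le KS^2\big(S^{-m(1-o(1))}+2e^{-cS/m^2}\big)\to0,$$

since $K\le S^{m/(1+\eta)}$, $m\to\infty$, and $m=S^{o(1)}$. The total variation distance is at most $d_H$, so part 1 follows.

**Part 2.** From the reports and the known $\mu,\Gamma$, compute each analyst's $\sum_sT(Z_s)$. Form the set $\mathbb A_\lambda$ for this one-dimensional problem, with $\lambda=\beta^{-1/2}$, and keep its members with mean 0 and variance 1. Let $\hat R$ be $-\mu^\top x$ plus $\sigma(x)$ times the supremum of their risks. By (2), $\hat R$ is a confidence bound.

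In the normal market, with probability at least $1-\ell^{-2}$, every retained law $M$ satisfies $\|\Phi_M-\Phi_{\mathcal N}\|_\Omega\le2\ell/\sqrt K$ for large $S$. Put $m=\lfloor(1-\eta)\ell\rfloor$ and $\nu=\psi(T/\sqrt S)M$. For $j\le2m$, Lemma 3 gives

$$\Big|\int z^jd\nu-\mathbb E_{\mathcal N}\big[Z^j\psi(T/\sqrt S)\big]\Big|\le C(Cm^2)^mS^{m/2}\,\ell\,K^{-1/2}\le K^{-\eta/2+o(1)} .$$

Let $\deg q\le m$ and $\mathbb E_{\mathcal N}q^2=1$. Expanding $q$ in the $h_j$ shows that the absolute values of the coefficients of $q^2$ sum to at most $(m+1)^2m!=K^{o(1)}$. By (8),

$$\mathbb E_{\mathcal N}\big[q^2(1-\psi(T/\sqrt S))\big]\le Cm^2/S .$$

Since $K$ grows faster than every power of $S$, Lemma 4 applies to $\nu$ with $\tau=S^{-1/2}$. Taking $q=1$ shows that $M-\nu$ has mass at most $\tau$. Thus $M$ is within total variation distance $CS^{-1/2}$ of $\mathbb M_m$.

By (6), the VaR of $M$ is at most $v_m$ evaluated at level $\alpha+CS^{-1/2}$, and its CVaR is at most $c_m+CS^{-1/4}$. As $S^{-1/4}=o(1/m)$, part 3 of Theorem 3 gives $\hat R\le\rho(x,Q_0)+(1+O(\eta))g$. The bound $\hat R$ does not depend on $\eta$, so part 2 follows. ∎
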